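\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{Arity, Not Order: $q+1$ Base Frequencies Are Necessary and Sufficient to Probe Analytic Networks of Arity $q$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mao, Williams, Mylvaganam and Scarciotti showed that one informative experiment on a linear system yields the solution of the Sylvester equation for signal generators that were never connected to it, and asked for a nonlinear counterpart. We determine how many frequencies such an experiment needs. We consider analytic networks assembled from elementary maps and unknown functions of at most $q$ arguments. The input is analytic and quasi-periodic, with $\nu$ base frequencies and possibly infinitely many harmonics. If $\nu\ge q+1$, then for almost every waveform, and for an explicitly constructed one, the exact infinite record of any bounded trajectory determines, within this class, the response to all inputs from some finite time on. The order and the wiring are unknown and unrestricted, and no stability, accessibility or observability is assumed. If $\nu\le q$, every waveform fails. Hence one suitable nonlinear moment of a convergent network determines all its other moments. For uniformly contractive and uniformly analytic single-input single-output networks with fixed wiring, and suitable probes, we bound the error over all inputs by the mismatch on a finite noisy record. We also derive two consequences for output regulation.
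\end{abstract}

\begin{IEEEkeywords}
Data-driven control, invariance equation, model order reduction, nonlinear networks, output regulation, universal inputs
\end{IEEEkeywords}

\section{Introduction}
In \cite{partI,partII}, Mao \emph{et al.} treat several control problems as cascade interconnections and solve the associated Sylvester equation from data. One informative record serves for every signal generator. As a key research direction, \cite{partII} proposes the extension to nonlinear systems, where the invariance equation replaces the Sylvester equation.

The first obstacle is one of information. Without superposition, it is unclear why the response to one generator should determine the response to another. Moreover, the linear theory suggests that the generator used in the experiment must grow with the order of the plant. The interconnection viewpoint of \cite{partI,partII} suggests another measure of size, since large systems are built from small parts. We show that the dimension of the generator is dictated by the \emph{arity}, the largest number of arguments of an unknown nonlinearity, and does not depend on the order.

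\textit{Excitation:} For controllable linear systems, the fundamental lemma \cite{willems} and its converse \cite{shakouri} characterise the inputs that are informative for all plants of a given order; see \cite{yang} for a formulation through signal generators. Nonlinear versions such as \cite{shang,sasfi} impose rank conditions on lifted data. Results with conditions on the input, such as \cite{lin,musavi}, concern finitely many unknown parameters. Universal inputs for a given system go back to \cite{sontag,sussmann}. The closest result is that of Sontag and Wang \cite{sontagwang}: in continuous time, some smooth input is universal for all analytic systems at once, but no analytic input is. We show that analytic quasi-periodic inputs recover this property, for all orders at once, exactly up to an arity threshold. Network identifiability \cite{vizuete} asks the complementary question of whether the input-output map determines the parts.

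\textit{Model Order Reduction:} Nonlinear moments were introduced in \cite{astolfi}, and their existence and uniqueness are studied further in \cite{park}. The method of \cite{scarciotti} estimates a moment by running the corresponding generator. These works do not address what one moment implies about other inputs.

\textit{Output Regulation:} The data-driven dynamic regulators of \cite{partII,bisoffi} are designed for linear plants. Nonlinear regulators exist in great generality if they may contain a function of many variables \cite{marconi}, and limits to their robustness are given in \cite{bin}. We prove a limit of a different kind, on their arity.

Our method borrows from the study of superpositions. Counting derivatives is the idea of Hilbert \cite{hilbert} and Ostrowski \cite{ostrowski}, and we express it through Kolchin's differential type \cite{kolchin}. Gap series as a source of differential transcendence also go back to \cite{ostrowski}. Counting by metric entropy is due to Vitushkin and Kolmogorov \cite{vitushkin}. The new difficulty is the hidden state, which can store arbitrary functions of the generator's state and need not approach a steady state.

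\textbf{Contributions.}
\begin{itemize}
\item[(I)] We give an excitation condition on the waveform alone. Under it, $q+1$ base frequencies are universal for bounded trajectories of all analytic networks of arity $q$ (Theorem~\ref{thm:main}). No waveform with $q$ base frequencies is, even for convergent networks (Theorem~\ref{thm:sharp}).
\item[(II)] For convergent systems with measured state and a known finite dictionary of arity $q$, one such record solves every invariance equation (Theorem~\ref{thm:data}).
\item[(III)] Among convergent networks of arity $q$, the moment at such a probe determines all moments (Theorem~\ref{thm:moments}). For the contractive classes of Assumption~\ref{ass:class} and suitable probes, we give a finite-data error bound whose exponents do not depend on the order (Theorem~\ref{thm:noise}).
\item[(IV)] The record is informative for regulation with an unknown exosystem of arity $q$. Conversely, no bounded loop of arity $q$ can track the probe strictly causally (Section~\ref{sec:reg}).
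\item[(V)] In continuous time and with one input, the corresponding condition characterises the waveforms that are universal for a class containing these networks (Theorem~\ref{thm:ct}).
\end{itemize}

\textbf{Organisation.} Section~\ref{sec:pre} introduces networks and exciting waveforms. Section~\ref{sec:main} proves the threshold. Sections~\ref{sec:mor} and~\ref{sec:reg} treat reduction and regulation, and Section~\ref{sec:con} concludes. The Appendix covers continuous time.

\textbf{Notation.} We write $\TT=\RR/2\pi\ZZ$, $\iota$ for the imaginary unit, $|\cdot|$ for the Euclidean norm and $\hat g(\kappa)$ for a Fourier coefficient. For a multi-index $\mu$, $|\mu|$ is its order. Analytic means real analytic. A signal with values in an open set is \emph{bounded} if it stays in a compact subset. Positive constants $C,c$ may change from line to line.

\section{Preliminaries}\label{sec:pre}
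\subsection{Cascade Interconnection and Invariance Equation}
Consider the system
\begin{equation}\label{eq:sys}
x(k+1)=f(x(k),u(k)),\quad y(k)=h(x(k),u(k)),
\end{equation}
where $\cX\subset\RR^n$ and $\cU\subset\RR^m$ are open and connected, and $f:\cX\times\cU\to\cX$ and $h:\cX\times\cU\to\RR^p$ are analytic. A \emph{signal generator} is a system $w(k+1)=s(w(k))$, $u(k)=l(w(k))$, with $s$ a bijection of some set and $l$ a bounded map into $\cU$. Its cascade with \eqref{eq:sys} has the invariance equation
\begin{equation}\label{eq:inv}
\Pi(s(w))=f(\Pi(w),l(w)).
\end{equation}

We call \eqref{eq:sys} \emph{convergent} (cf.\ \cite{pavlov}) if each bounded input on $\ZZ$ has a bounded solution on $\ZZ$, the steady state, that attracts all solutions, uniformly in the initial time and over compact sets of initial states. Then \eqref{eq:inv} has exactly one solution that is bounded along every orbit of $s$. The function $h(\Pi,l)$ is the \emph{moment} at $(s,l)$.

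Experiments are performed with a \emph{probe}
\begin{equation}\label{eq:probe}
\omega(k+1)=\omega(k)+\alpha,\quad u(k)=\ell(\omega(k)),
\end{equation}
where $\omega(k)\in\TT^\nu$ and the \emph{waveform} $\ell:\TT^\nu\to\cU$ is analytic. The \emph{base frequencies} $\alpha_1,\dots,\alpha_\nu$ and $2\pi$ are rationally independent, so every forward orbit is dense in $\TT^\nu$.

\subsection{Networks and Their Type}
\begin{definition}
System \eqref{eq:sys} is a \emph{network of arity $q$} if $(f,h)$ is a finite composition of elementary maps and blocks. The elementary maps are the polynomials in any number of variables and the functions $1/x$, $\exp$, $\log$ and $\sin$. A block is any analytic function of at most $q$ real arguments.
\end{definition}

Polynomial systems have arity $0$. Recurrent neural networks of any size, with arbitrary analytic activations, have arity $1$. The proofs use only the following consequence of this structure.

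\begin{definition}
For an analytic map $g$ on a connected open set, let $\tau_g(r)$ be the transcendence degree over $\RR$ of the partial derivatives of its components of order at most $r$, including order zero. The map has \emph{type at most $q$} if $\tau_g(r)=O(r^q)$. The type of \eqref{eq:sys} is that of $(f,h)$, and ``type less than $\nu$'' means type at most $\nu-1$.
\end{definition}

By analytic continuation, restricting $g$ to a smaller connected open set does not change $\tau_g$.

\begin{lemma}\label{lem:type}
Type at most $q$ is preserved by forming tuples, compositions and partial derivatives. A network of arity $q$ has type at most $q$.
\end{lemma}
\begin{proof}
Transcendence degree is subadditive, and $\tau_{\partial_ig}(r)\le\tau_g(r+1)$. Polynomial relations survive substitution, so the functions $(\partial^\mu g)\circ\zeta$, $|\mu|\le r$, have transcendence degree at most $\tau_g(r)$. The chain rule then gives $\tau_{g\circ\zeta}\le\tau_g+\tau_\zeta$. Finally, $\tau_g$ is bounded for an elementary map, and a block has only $O(r^q)$ derivatives of order at most $r$.
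\end{proof}

\subsection{Exciting Waveforms}
Linear persistency of excitation excludes linear relations among shifts of the input. We exclude polynomial relations among shifts of its derivatives.

\begin{definition}
The probe \eqref{eq:probe} is \emph{exciting} if the functions $\partial^\mu\ell_i(\cdot+t\alpha)$, for all $1\le i\le m$, integers $t\ge0$ and multi-indices $\mu$, are algebraically independent over $\RR$.
\end{definition}

``Almost every waveform'' refers to the random series
\begin{equation}\label{eq:random}
\ell(\omega)=\eta\sum_{\kappa\in\ZZ^\nu}e^{-|\kappa|}\big(a_\kappa\cos(\kappa\cdot\omega)+b_\kappa\sin(\kappa\cdot\omega)\big).
\end{equation}
Here the $a_\kappa,b_\kappa$ are independent and uniform on $[-1,1]^m$, and $\eta>0$ satisfies $2\eta\sum_\kappa e^{-|\kappa|}\le1$.

For a deterministic waveform, choose $i_j\in\{1,\dots,m\}$ and nonzero $\kappa_j\in\ZZ^\nu$ with $|\kappa_{j+1}|/|\kappa_j|\to\infty$, such that $(i_j,\kappa_j/|\kappa_j|,\kappa_j\cdot\alpha)$ accumulates at every point of $\{1,\dots,m\}\times\mathbb S^{\nu-1}\times\TT$. To do so, run through a dense sequence of targets. For each, take a very long lattice vector near the target direction, and correct its phase by adding a comparatively small integer to its first entry. With $\mathbf e_i$ the unit vectors and $\ell^0$ any trigonometric polynomial, set
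\begin{equation}\label{eq:gap}
\ell(\omega)=\ell^0(\omega)+\eta\sum_{j\ge1}e^{-|\kappa_j|}\cos(\kappa_j\cdot\omega)\,\mathbf e_{i_j}.
\end{equation}

\begin{lemma}\label{lem:exist}
The waveform \eqref{eq:random} is exciting almost surely. The waveform \eqref{eq:gap} is exciting.
\end{lemma}
\begin{proof}
Consider \eqref{eq:random}. Fix finitely many of the shifted derivatives and $E$ distinct monomials in them. Evaluate the monomials at $E$ points on distinct orbits of the rotation. The resulting determinant is a nonzero polynomial in finitely many derivatives of $\ell$ at distinct points. Trigonometric polynomials of sufficiently high degree $K$ can give these derivatives any values. So, once the coefficients of degree above $K$ are fixed, the determinant is a nonzero polynomial in the others. It is therefore nonzero almost surely. There are countably many sets of monomials, which proves the first claim.

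Consider \eqref{eq:gap}. Write $P[g]$ for a polynomial $P$ evaluated at the shifted derivatives of $g$. Suppose $P[\ell]=0$, with $P\ne0$ of least degree. Let $r$ bound the orders of the derivatives in $P$. Let $A_{it\mu}$ be the partial derivative of $P$ in the variable indexed by $(i,t,\mu)$, evaluated at $\ell$. Put $c_j=\eta e^{-|\kappa_j|}$ and let $\ell^j$ be the $j$-th partial sum. The terms after the $j$-th add up to $O(c_j^2)$ in $C^r$. Taylor's formula at $\ell$ gives, uniformly in $\omega$,
\begin{align*}
-P[\ell^{j-1}]={}&c_j\sum_{t,\mu}A_{i_jt\mu}\,\partial^\mu\cos(\kappa_j\cdot(\omega+t\alpha))\\
&+O(c_j^2|\kappa_j|^{2r}).
\end{align*}
Fix $\kappa'\in\ZZ^\nu$ and take the Fourier coefficient at $\kappa_j+\kappa'$. The left side has degree $O(|\kappa_{j-1}|)$, so it contributes nothing for large $j$. The coefficients $\hat A_{it\mu}(2\kappa_j+\kappa')$ are exponentially small. Dividing by $c_j$, we find $\sigma_{i_j}(\kappa_j,\kappa_j\cdot\alpha)\to0$, where
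\[
\sigma_i(\kappa,\vartheta)=\sum_{t,\mu}\hat A_{it\mu}(\kappa')(\iota\kappa)^\mu e^{\iota t\vartheta}.
\]
If $\sigma_i\ne0$, the accumulation property forces its homogeneous part of highest degree in $\kappa$ to vanish on $\mathbb S^{\nu-1}\times\TT$, which is impossible. As $\kappa'$ was arbitrary, every $A_{it\mu}$ is zero. This contradicts the minimality of $P$.
\end{proof}

\section{Solving the Invariance Equation from Data}\label{sec:main}
\subsection{Problem Formulation}
A state is \emph{silent} if every input sequence applied from it produces zero output. Successors of silent states are silent. If a convergent system has a silent state, then all its steady-state outputs vanish: start from that state at time $-t$ and let $t\to\infty$.

\begin{definition}
A probe is \emph{universal} for a class of systems if, for every member, every $\omega(0)$, and every bounded trajectory of \eqref{eq:sys}, \eqref{eq:probe} with $y(k)=0$ for all $k\ge0$, the state $x(k)$ is silent for all sufficiently large $k$.
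\end{definition}

Applied to the difference of two systems, this says that agreement on one record implies agreement for all inputs.

\textit{\textbf{Problem 1}:} Find the least $\nu$ for which some probe is universal for all networks of arity $q$.

\subsection{Sufficiency of $q+1$ Frequencies}
The first lemma shows that $n$ hidden states can constrain an exciting input at most $n$ times. Let $O\subset\TT^\nu$ be open and connected, and let $x_0:O\to\cX$ be \emph{any} analytic map. Define, on $O$,
\[
u_t=\ell(\cdot+t\alpha),\qquad x_{t+1}=f(x_t,u_t).
\]
Call $t$ \emph{constrained} if there is an analytic $\phi:\cX\times\cU\to\RR$ of type less than $\nu$ such that $\phi(x_t,u_t)\equiv0$ on $O$, but $\phi(x_t(\omega),v)\not\equiv0$ on $O\times\cU$.

\begin{lemma}\label{lem:count}
If the probe is exciting and $f$ has type less than $\nu$, then at most $n$ times are constrained.
\end{lemma}
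\begin{proof}
Suppose that $d$ of the times $0,\dots,N$ are constrained. For such a $t$, since $\cU$ is connected, some $(\partial_v^\mu\phi)(x_t,u_t)$ is not identically zero. Take $\mu$ of least order, so $|\mu|\ge1$, and remove one differentiation. We obtain a function $\psi_t$ of type less than $\nu$ and an index $i$ with
\begin{equation}\label{eq:sep}
\psi_t(x_t,u_t)\equiv0,\qquad(\partial_{v_i}\psi_t)(x_t,u_t)\not\equiv0.
\end{equation}
Mark the component $u_{t,i}$.

For $r\ge1$, let $\mathcal K_r$ be the field of meromorphic functions on $O$ generated over $\RR$ by:
\begin{enumerate}
\item[(a)] the derivatives of order at most $r$ of $x_0$ and of the $m(N+1)-d$ unmarked components of $u_0,\dots,u_N$;
\item[(b)] the $d$ marked components;
\item[(c)] the functions $(\partial^\mu f)(x_t,u_t)$ and, for constrained $t$, $(\partial^\mu\psi_t)(x_t,u_t)$, with $|\mu|\le r$ and $t\le N$.
\end{enumerate}
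We claim that $\mathcal K_r$ contains all derivatives of order at most $r$ of $x_t$ and $u_t$, for $t\le N$. Suppose it contains those of $x_t$. If $u_{t,i}$ is marked, apply $\partial^\mu$, with $1\le|\mu|\le r$, to the identity in \eqref{eq:sep}. This expresses $(\partial_{v_i}\psi_t)(x_t,u_t)\,\partial^\mu u_{t,i}$ as a polynomial in elements of $\mathcal K_r$ and lower derivatives of $u_{t,i}$. The first factor is a nonzero element of $\mathcal K_r$, so induction on $|\mu|$ gives $\partial^\mu u_{t,i}\in\mathcal K_r$. The chain rule now gives the derivatives of $x_{t+1}$, and the claim follows by induction on $t$.

Let $D_r=\binom{r+\nu}{\nu}$. By excitation, the $m(N+1)D_r$ derivatives of the inputs are algebraically independent, also on $O$. The generators in (b) and (c) have transcendence degree $O(r^{\nu-1})$. Hence
\[
m(N+1)D_r\le\big(n+m(N+1)-d\big)D_r+O(r^{\nu-1}).
\]
Dividing by $D_r$ and letting $r\to\infty$ gives $d\le n$.
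\end{proof}

A measured trajectory may be chaotic and need not lie on the graph of any map $x_0$. The second lemma supplies a substitute. It uses the following facts about relatively compact subanalytic subsets of an analytic manifold \cite{bierstone}. They are closed under finite unions, intersection with analytic zero sets, and analytic images. Each is a finite disjoint union of connected subanalytic analytic submanifolds, and its dimension is the largest of their dimensions. Taking the closure does not change the dimension.

\begin{lemma}\label{lem:manifold}
Let $\cP$ be a relatively compact subset of $\cX\times\TT^\nu$ with dense projection on $\TT^\nu$. There is a connected analytic submanifold $\cM$ that meets $\cP$ and has the following properties.
\begin{enumerate}
\item[(i)] Every analytic function on $\cX\times\TT^\nu$ that vanishes on $\cP$ vanishes on $\cM$.
\item[(ii)] The projection $\cM\to\TT^\nu$ is a submersion on a nonempty open subset of $\cM$.
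\end{enumerate}
\end{lemma}
\begin{proof}
Call a relatively compact subanalytic set \emph{large} if its intersection with $\cP$ has a somewhere dense projection. Large sets exist, since $\cP$ is covered by finitely many products of $\TT^\nu$ with closed balls in $\cX$. Take one of least dimension and split it into finitely many connected submanifolds. A finite union of nowhere dense sets is nowhere dense, so one piece $\cM$ is large.

If $g$ is analytic and vanishes on $\cP$, then $\cM\cap g^{-1}(0)$ is large. By minimality it has the dimension of $\cM$, so it has interior in $\cM$. Thus $g$ vanishes on $\cM$, proving (i). The projection of $\cM$ is subanalytic and somewhere dense, so it has interior. Sard's theorem gives (ii).
\end{proof}

\begin{theorem}\label{thm:main}
An exciting probe with $\nu$ base frequencies is universal for all systems \eqref{eq:sys} of type less than $\nu$. In particular, it is universal for all networks of arity $\nu-1$, of every order.
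\end{theorem}
\begin{proof}
Take a bounded trajectory with zero output, and apply Lemma~\ref{lem:manifold} to $\cP=\{(x(k),\omega(k)):k\ge0\}$. The output at time $t$ of the cascade \eqref{eq:sys}, \eqref{eq:probe} is an analytic function of its initial condition, and it vanishes on $\cP$. So every trajectory of the cascade that starts in $\cM$ has zero output.

Let $\cM_t$ be the set of points of $\cM$ from which the state at time $t$ is silent. It is a common zero set of analytic functions, so it is either $\cM$ or closed and nowhere dense. We show that $\cM_t=\cM$ for some $t$. Since $\cM$ meets $\cP$, this proves the theorem.

Suppose not. By Baire's theorem, some point of $\cM$ at which the projection is a submersion lies in no $\cM_t$. Choose an analytic section $\omega\mapsto(x_0(\omega),\omega)$ of $\cM$ through this point, over a connected open set $O$. In the notation of Lemma~\ref{lem:count}, $h(x_t,u_t)\equiv0$ for all $t$, and there is $t_0$ such that no $t\ge t_0$ is constrained.

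Let $H_N(x,v_0,\dots,v_N)$ be the output at time $N$ from the state $x$ under the inputs $v_0,\dots,v_N$. We prove by induction on $N$ that
\begin{equation}\label{eq:ind}
H_N(x_t(\omega),v_0,\dots,v_N)\equiv0\quad\text{for all }t\ge t_0.
\end{equation}
For $N=0$, take for $\phi$ a component of $h$ and use that $t$ is not constrained. For $N\ge1$, fix $v_1,\dots,v_N$ and let $\phi(x,v)$ be a component of $H_{N-1}(f(x,v),v_1,\dots,v_N)$. It has type less than $\nu$ by Lemma~\ref{lem:type}. The induction hypothesis at time $t+1$ gives $\phi(x_t,u_t)\equiv0$. As $t$ is not constrained, $\phi(x_t(\omega),v)\equiv0$, which is \eqref{eq:ind}.

Thus the section lies in $\cM_{t_0}$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:two}
Let two systems of type less than $\nu$, with the same input set, produce the same output along bounded trajectories $x$ and $\hat x$ under an exciting probe. Then, for all large $k$, the states $x(k)$ and $\hat x(k)$ produce the same output under every input sequence.
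\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to the parallel connection with output $y-\hat y$.
\end{proof}

\begin{remark}
Let $m=1$. Boundedness is needed when $\nu\ge2$, as shown by the network $x(k+1)=x(k)+1$, $y=u-\ell(\omega(0)+\alpha x)$, of arity $1$. The initial transient must be excluded, as shown by $x(k+1)=0$, $y=x\,(u-u(0))$. Infinitely many harmonics are needed, since a linear filter annihilates any finite multisine.
\end{remark}

\subsection{Necessity of $q+1$ Frequencies}
\begin{theorem}\label{thm:sharp}
For every probe with $\nu$ base frequencies there is a convergent network of arity $\nu$, with $\cX=\RR^n$ and $\cU=\RR^m$, whose moment is zero at the probe and nonzero at some constant input. Hence the answer to Problem~1 is $q+1$.
\end{theorem}
\begin{proof}
We use only the first input, so let $m=1$. If $\ell$ is constant, take $f=0$ and $y=u-\ell$. Otherwise the spectrum $\{\kappa:\hat\ell(\kappa)\ne0\}$ generates a nonzero lattice. Take as new angles the inner products of $\omega$ with a basis of this lattice. This does not increase $\nu$, and lets us assume that the lattice is $\ZZ^\nu$.

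Let $z(\omega)=(\cos\omega_i,\sin\omega_i)_{i\le\nu}$, and let $S$ be the orthogonal matrix with $Sz(\omega)=z(\omega+\alpha)$. We use the algebra norm $\|g\|=\sum_\kappa(1+|\kappa|)^{3\nu}|\hat g(\kappa)|$. By dominated convergence, in this norm,
\[
\frac1N\sum_{t=1}^Ne^{\iota t\kappa\cdot\alpha}\ell(\omega-t\alpha)\to\hat\ell(\kappa)e^{\iota\kappa\cdot\omega}.
\]
The spectrum is symmetric, so each $e^{\iota\omega_i}$ is a product of exponentials from it. Hence there are $N$ and a real polynomial map $P$ for which
\[
E(\omega):=z(\omega)-P(\ell(\omega-\alpha),\dots,\ell(\omega-N\alpha))
\]
has arbitrarily small norm.

Next we extend an analytic function $g$ from the torus to $\RR^{2\nu}$. In its Fourier series substitute the Chebyshev identities $\cos j\omega_i=T_j(c_i)$ and $\sin j\omega_i=s_iU_{j-1}(c_i)$, with $(c_i,s_i)=(\cos\omega_i,\sin\omega_i)$. This writes $g$ as
\[
g^\sharp(c,s)=\sum_{I\subset\{1,\dots,\nu\}}g_I(c_1,\dots,c_\nu)\prod_{i\in I}s_i,
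\]
with each $g_I$ analytic near $[-1,1]^\nu$. The function $T_j(c)\pm\iota sU_{j-1}(c)$ and its first derivatives are bounded by $(1+j)^3$ on $[-1,1]^2$. So $g^\sharp$ has Lipschitz constant at most $C\|g\|$ on $[-1,1]^{2\nu}$.

Let $\chi$ apply $p\mapsto2p/(1+|p|^2)$ to each pair of coordinates. This map is Lipschitz, sends the plane into the closed unit disc, and fixes the unit circle. Then $\tilde g=g^\sharp\circ\chi$ is bounded, uses blocks of $\nu$ arguments, has Lipschitz constant at most $C\|g\|$, and satisfies $\tilde g(z(\omega))=g(\omega)$.

Choose $P$ so that $\tilde E$ has Lipschitz constant at most $1/2$. Let $\zeta(k)=(u(k-1),\dots,u(k-N))$ be the state of a shift register, and set
\begin{equation}\label{eq:lock}
\begin{aligned}
\xi(k+1)&=S\big(P(\zeta(k))+\tilde E(\xi(k))\big),\\
y(k)&=u(k)-\tilde\ell(\xi(k)).
\end{aligned}
\end{equation}
This is a shift register followed by a contraction, so it is convergent. Under the probe its steady state is $\xi=z(\omega)$, with $y=0$. A constant input larger than $\sup|\tilde\ell|$ gives $y\ne0$, so no state is silent.

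Thus no probe with $\nu\le q$ is universal for arity $q$. Lemma~\ref{lem:exist} and Theorem~\ref{thm:main} provide a universal one with $\nu=q+1$.
\end{proof}

\subsection{The Data Equation}
Suppose that the state is measured and that $f=AZ$, where the matrix $A$ is unknown and $Z$ is a known finite vector of analytic functions that includes the coordinates of $x$. Let $X_-$, $X_+$ and $Z_-$ have columns $x(k)$, $x(k+1)$ and $Z(x(k),u(k))$, for $0\le k<T$.

\begin{theorem}\label{thm:data}
Let the system be convergent, let $Z$ have type less than $\nu$, and let the data come from an exciting probe. For all sufficiently large $T$, and for every signal generator $(s,l)$, the equations
\begin{equation}\label{eq:data}
\begin{aligned}
X_+G(w)&=X_-G(s(w)),\\
Z_-G(w)&=Z(X_-G(w),l(w))
\end{aligned}
\end{equation}
have a solution with $X_-G$ bounded along the orbits of $s$. Every such solution gives the solution $\Pi=X_-G$ of \eqref{eq:inv}.
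\end{theorem}
\begin{proof}
The trajectory is bounded by convergence. Take $T$ so large that the image of $Z_-$ no longer grows. If $c^\top Z_-=0$, the output $c^\top Z$ vanishes on the whole trajectory. By Theorem~\ref{thm:main} it has a silent state, so $c^\top Z(\Pi,l)=0$. Thus $Z(\Pi,l)=Z_-G$ for some $G$. It follows that $X_-G=\Pi$ and $X_+G=AZ_-G=\Pi\circ s$, which gives \eqref{eq:data}. Conversely, \eqref{eq:data} and $X_+=AZ_-$ show that $X_-G$ solves \eqref{eq:inv}, and uniqueness applies.
\end{proof}

For $Z=(x,u)$ and linear $s$, $l$ and $G$, \eqref{eq:data} is the equation of \cite[Lemma~1]{partII}. Here no rank condition is assumed, and $Z_-$ may be rank deficient.

\section{Model Order Reduction}\label{sec:mor}
\subsection{Exact Moment Matching}
We return to input-output data and drop the dictionary.

\begin{theorem}\label{thm:moments}
Let two convergent systems of type less than $\nu$, with the same input set, have the same moment at an exciting probe. Then they have the same steady-state output for every bounded input, and hence the same moment at every signal generator.
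\end{theorem}
\begin{proof}
Their parallel connection with output $y-\hat y$ is convergent. Its steady state under the probe is bounded and has zero output. By Theorem~\ref{thm:main} it has a silent state, so all its steady-state outputs vanish.
\end{proof}

\begin{remark}
The reduced-order models of \cite{astolfi} contain the moment itself, a function of $\nu$ arguments. For a plant of arity less than $\nu$ and an exciting probe, this cost is unavoidable. A convergent network that matches the moment is either exact in steady state or has a block with at least $\nu$ arguments, however many states it is given.
\end{remark}

\subsection{Moment Mismatch under Noise}
To make Theorem~\ref{thm:moments} quantitative, we restrict the model class.

\begin{assumption}\label{ass:class}
The class $\cC$ consists of single-input single-output networks of arity $q$ with the same wiring and elementary maps. They differ in their blocks, unknown constants being blocks with no argument. Moreover:
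\begin{enumerate}
\item[(a)] There are a compact convex set $\cX_0$ and $\rho\in(0,1)$ such that each member maps $\cX_0\times[-1,1]$ into $\cX_0$, with $\|\partial f/\partial x\|_2\le\rho$ on this set.
\item[(b)] On this set, the arguments of each node of the wiring lie in a fixed compact box. The function at the node is holomorphic and bounded by a fixed constant on a fixed complex neighbourhood of the box.
\end{enumerate}
\end{assumption}

For $\Sigma,\hat\Sigma\in\cC$, let $d(\Sigma,\hat\Sigma)$ be the supremum of the absolute difference of their steady-state outputs over \emph{all} inputs with values in $[-1,1]$. We record three properties, uniform over $\cC$.
\begin{enumerate}
\item[(P1)] Changing the initial state within $\cX_0$ changes $y(k)$ by at most $C\rho^k$.
\item[(P2)] There are $r,B>0$, independent of $k$, such that $y(k)$ is holomorphic in the inputs and bounded by $B$ when each input is within complex distance $r$ of $[-1,1]$.
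\item[(P3)] For $\Lambda\ge1$, the set $\cC\times\cX_0$ splits into at most $\exp(C\Lambda^{q+1})$ parts. Within a part, outputs differ by at most $e^{-\Lambda}/2$, at all times and for all inputs in $[-1,1]$.
\end{enumerate}
Property (P1) follows from contraction. By Cauchy's estimates, $f$ remains a uniform contraction on a small complex neighbourhood of $\cX_0$. This neighbourhood is invariant when $r$ is small, which gives (P2). For (P3), changing the blocks on their boxes and the initial state by $\varepsilon$ changes all outputs by at most $C\varepsilon$. It remains to truncate the Chebyshev series of each block at degree $O(\Lambda)$ in each variable, and to round its $O(\Lambda^q)$ coefficients and the initial state to $O(\Lambda)$ digits.

We also use the condition
\begin{equation}\label{eq:bad}
\operatorname{dist}(t\alpha,2\pi\ZZ^\nu)\ge c\,t^{-1/\nu}\quad\text{for all integers }t\ge1.
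\end{equation}
It holds for $\alpha_i=2\pi\cdot2^{i/(\nu+1)}$, since a basis $1,\vartheta_1,\dots,\vartheta_\nu$ of a real number field gives a badly approximable vector $\vartheta$ \cite[Ch.~II]{schmidt}.

\begin{lemma}\label{lem:density}
Let $m=1$, $\omega(0)=0$, and let \eqref{eq:random} and \eqref{eq:bad} hold. Then $(u(0),\dots,u(T-1))$ has density at most $\exp(C_1T^{1+1/\nu})$ with respect to the uniform probability on $[-1,1]^T$, with $C_1$ independent of $T$.
\end{lemma}
\begin{proof}
The points $\omega(k)$, $k<T$, are $\Delta$-separated, with $\Delta=cT^{-1/\nu}$. Let
\[
\Phi(\omega)=\prod_{i=1}^\nu\Big(\frac1{2K+1}\sum_{|j|\le K}e^{\iota j\omega_i}\Big)^{\nu+1}.
\]
Then $\Phi(0)=1$ and $|\Phi(\omega)|\le C(K\operatorname{dist}(\omega,0))^{-\nu-1}$. At most $Cj^{\nu-1}$ of the points are at a distance in $[j\Delta,(j+1)\Delta)$ from a given one. So for $K=\lceil C/\Delta\rceil$, with $C$ large, Gershgorin's theorem gives $[\Phi(\omega(k)-\omega(k'))]\succeq I/2$.

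Let $V$ have the columns $(\cos(\kappa\cdot\omega(k)))_{k<T}$ and $(\sin(\kappa\cdot\omega(k)))_{k<T}$, for $\kappa$ in the spectrum of $\Phi$. It has $M=O(K^\nu)$ columns. The Fourier coefficients of $\Phi$ lie in $[0,1]$, so $VV^\top\succeq I/2$. By the Cauchy--Binet formula, some $T\times T$ minor of $V$ has modulus at least $(2M)^{-T/2}$.

Condition on all coefficients in \eqref{eq:random} except the $T$ selected by this minor. With their weights, the selected ones are uniform on intervals of length at least $e^{-CK}$. The change of variables formula bounds the conditional density by $e^{CKT}$, as required.
\end{proof}

\begin{lemma}\label{lem:remez}
Let $g$ be holomorphic and bounded by $2B$ when each of its $L$ arguments is within distance $r$ of $[-1,1]$. Suppose that $|g|\ge e^{-J}/2$ at some point of $[-1,1]^L$, with $J\ge1$. Then $|g|\le\delta$ on a fraction at most $CL\delta^{c/J}$ of this cube, where $C,c$ depend only on $r$ and $B$.
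\end{lemma}
\begin{proof}
We use the ray argument of \cite{brudnyi}. Restrict $g$ to a segment from that point to the boundary, parametrised by $t\in[0,1]$. The restriction is holomorphic within $r/2$ of $[0,1]$. By Jensen's formula it has $D=O(J)$ zeros within $r/4$ of $[0,1]$. Let $p$ be the monic polynomial with these zeros. The quotient by $p$ is at most $e^{CJ}$ in modulus by the maximum principle, and at least $e^{-CJ}$ at $t=0$. By Harnack's inequality it is at least $e^{-CJ}$ on $[0,1]$, with a larger $C$.

For $D\ge1$, Cartan's lemma \cite{levin} states that $\{|p|\le\lambda\}$ is covered by discs of total radius at most $2e\lambda^{1/D}$. Hence, for any $D$, we have $|g|\le\delta$ for a set of $t$ of length at most $C\delta^{c/J}$. In polar coordinates $t$ has density $Lt^{L-1}\le L$, and averaging over the rays completes the proof.
\end{proof}

\begin{theorem}\label{thm:noise}
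Let Assumption~\ref{ass:class} hold, $\nu>q$ and $\omega(0)=0$. Consider any $\Sigma,\hat\Sigma\in\cC$, started anywhere in $\cX_0$ and driven by the probe, and any $T\ge1$ and $\delta\in(0,1]$ with
\begin{equation}\label{eq:fit}
|y(k)-\hat y(k)|\le\delta\quad\text{for }0\le k<T.
\end{equation}
\begin{enumerate}
\item[(i)] If \eqref{eq:bad} holds, then for almost every waveform there are $C,c>0$, depending only on $\cC$ and the probe, such that
\begin{equation}\label{eq:bound}
d(\Sigma,\hat\Sigma)\le Ce^{-c\min\{T^{1/\beta_1},\,(\log(1/\delta))^{1/\beta_2}\}},
\end{equation}
where $\beta_1=\frac{2\nu(q+1)}{\nu-q}$ and $\beta_2=\frac{2(\nu+1)}{\nu-q}$.
\item[(ii)] Suppose that $\cX_0$ is a box and that $\cC$ is parametrised by a compact finite-dimensional box, the blocks being jointly analytic in their arguments and the parameter. Then for every exciting probe with values in $[-1,1]$ there are $T_0,C,\gamma>0$, depending only on $\cC$ and the probe, such that $d(\Sigma,\hat\Sigma)\le C\delta^\gamma$ whenever $T\ge T_0$.
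\end{enumerate}
\end{theorem}
\begin{proof}
(i) Fix an integer $J\ge1$ and two initialised systems with $d(\Sigma,\hat\Sigma)>e^{-J}$. By (P1) there is $L=O(J)$ such that, from any pair of states in $\cX_0$, some $L$ inputs produce a final output difference of at least $e^{-J}/2$. By (P2), Lemma~\ref{lem:remez} applies to this difference.

Suppose first that the inputs are independent and uniform. Split $T\ge L$ samples into consecutive groups of length $L$, and condition on the inputs that precede each group. The probability that all $T$ output differences are at most $2e^{-\Lambda}$ is no more than
\[
\big(CL(2e^{-\Lambda})^{c/J}\big)^{\lfloor T/L\rfloor}\le e^{-c_1\Lambda T/J^2},
\]
provided that $\Lambda\ge MJ^2$ with $M$ a large constant.

Lemma~\ref{lem:density} transfers this estimate to the random probe. Now, from each pair of parts in (P3), choose one pair of systems with $d>e^{-J}$, if there is one. If some pair with $d>e^{-J}$ satisfies \eqref{eq:fit} with $\delta=e^{-\Lambda}$, then a chosen pair satisfies it with $2e^{-\Lambda}$. This event has probability at most
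\begin{equation}\label{eq:union}
\exp\big(C_2\Lambda^{q+1}+C_1T^{1+1/\nu}-c_1\Lambda T/J^2\big).
\end{equation}
Enlarge $M$ so that $c_1M\ge C_1+2$, and take
\[
T_J=\lceil M'J^{\beta_1}\rceil,\qquad\Lambda_J=MJ^2T_J^{1/\nu}=O(J^{\beta_2}).
\]
Since $q<\nu$, a large $M'$ ensures $T_J\ge L$ and $T_J^{1-q/\nu}\ge C_2M^{q+1}J^{2q+2}$. The latter means $C_2\Lambda_J^{q+1}\le T_J^{1+1/\nu}$. So \eqref{eq:union} is at most $e^{-T_J}$, which is summable in $J$.

By the Borel--Cantelli lemma, almost surely, for all large $J$, condition \eqref{eq:fit} with $T\ge T_J$ and $\delta\le e^{-\Lambda_J}$ implies $d\le e^{-J}$. Choosing the largest admissible $J$ gives \eqref{eq:bound}. The remaining cases are absorbed in $C$, because $d\le2B$.

(ii) Let $\theta$ collect both parameters and both initial states. It ranges over a compact box $Q$, and each output difference $g_k(\theta)$ is analytic near $Q$. The ring of germs of analytic functions along $Q$ is Noetherian \cite{frisch}. So the common zero set $Q_0\subset Q$ of all the $g_k$, which is nonempty, is that of the first $T_0$. The \L ojasiewicz inequality \cite{bierstone} gives $\operatorname{dist}(\theta,Q_0)\le C\max_{k<T_0}|g_k(\theta)|^\gamma$. The members of $\cC$ are convergent on small real neighbourhoods of $\cX_0$ and $[-1,1]$, so Corollary~\ref{cor:two} gives $d=0$ on $Q_0$. Finally, $d$ is Lipschitz in $\theta$.
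\end{proof}

If the true system is in $\cC$ and the output noise is at most $\delta/2$, the theorem applies to every member that fits the record within $\delta/2$. Starting both systems in steady state and letting $T\to\infty$ bounds the error over all inputs by the mismatch of a single moment.

\subsection{Illustrative Example}
Consider a nonlinear analogue of the heated rod of \cite{partII}:
\begin{align*}
x_i(k+1)={}&\varphi_i(x_i(k))+\lambda\big(x_{i-1}(k)+x_{i+1}(k)\big)+b_iu(k),\\
y(k)={}&\varphi_0(x_j(k)),
\end{align*}
for $1\le i\le n$, with $x_0=x_{n+1}=0$. The order, the constants, the sensor position and the $n+1$ analytic functions are unknown. The network has arity $1$, and it is convergent if $\max_{i\ge1}\sup|\varphi_i'|+2|\lambda|<1$.

Take $\alpha=2\pi(2^{1/3},2^{2/3})$ and the waveform \eqref{eq:gap}. The resulting moment is a function of two angles, whatever the value of $n$. By Theorem~\ref{thm:moments}, any convergent network of arity $1$ that matches it reproduces the steady-state response of the rod to every bounded input. That network need not be a chain or have the same order.

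\section{Output Regulation}\label{sec:reg}
Consider a plant with control $u$, exogenous signal $w$ and regulation error $e$:
\begin{equation}\label{eq:plant}
\begin{aligned}
x(k+1)&=f(x(k),u(k),w(k)),\\
e(k)&=h(x(k),u(k),w(k)).
\end{aligned}
\end{equation}
The probe can play the role of either $u$ or $w$.

\subsection{Regulation with an Unknown Exosystem}
\begin{corollary}
Let $w$ come from an autonomous exosystem that forms with \eqref{eq:plant} a system of type less than $\nu$. Let $u$ be an exciting probe, and suppose that the trajectory is bounded. Take any model of type less than $\nu$ that reproduces the record of $(u,e)$ along a bounded trajectory. Then there is $k_0$ such that any rule computing $u(k)\in\cU$ from past errors, put in place of the probe at a time $k\ge k_0$, produces the same errors on the model and on the plant.
\end{corollary}
\begin{proof}
Take $k_0$ from Corollary~\ref{cor:two}. Equal inputs then give equal errors, and equal past errors give equal inputs. The claim follows by induction on time.
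\end{proof}

In particular, the rule achieves $e\to0$ on the plant exactly when it does so on the model. The exosystem is neither known nor measured, and it may share frequencies with the probe. The statement concerns $(u,e)$, and does not by itself give internal stability.

\subsection{The Arity of an Internal Model}
\begin{theorem}\label{thm:im}
Let $w$ be an exciting probe with $\nu$ base frequencies. Let \eqref{eq:plant} and a regulator of any finite order form a closed loop, from $w$ to $e$, of type less than $\nu$. If $e(k)\to0$ along one bounded trajectory, then the closed loop has a state from which $e\equiv0$ for every signal $w$ in its input set. In particular, this is impossible if $e=h_0(x)-w$.
\end{theorem}
\begin{proof}
Take a limit point of the joint state of the closed loop and the probe. The trajectory from this point stays in the compact limit set and has zero error. Theorem~\ref{thm:main} gives a silent state. If $e=h_0(x)-w$, no state is silent.
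\end{proof}

Thus, for a plant of arity less than $\nu$, a network regulator that tracks such a reference needs a block with at least $\nu$ arguments. Additional states cannot replace it. For scalar references the threshold cannot be raised, since $\tilde\ell(\xi)$ in \eqref{eq:lock} tracks the probe strictly causally with blocks of $\nu$ arguments.

\section{Conclusion}\label{sec:con}
For bounded trajectories of analytic networks, the number of base frequencies needed in a universal experiment is the arity plus one, at every order. For convergent networks, one such experiment determines the moments at all generators. This extends to nonlinear networks the property on which the linear framework of \cite{partI,partII} rests.

Two limitations remain. The bound \eqref{eq:bound} is weaker than a power of the noise level, its constants depend on the size of the network, and we do not claim that its exponents are optimal. Also, with hidden states, finding a model that fits the record is a nonconvex problem, for which we give no efficient algorithm.

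\appendix[Continuous Time]
Consider the analytic system $\dot x=f(x,u)$, $y=h(x,u)$ on $\cX\times\cU$, and the probe $\dot\omega=\alpha$, $u=\ell(\omega)$, where the entries of $\alpha$ are rationally independent. A state is silent if every continuous input gives zero output for as long as the solution exists. The probe is universal for a class if every bounded trajectory on $[0,\infty)$ with zero output contains a silent state.

\begin{theorem}\label{thm:ct}
If the derivatives $\partial^\mu\ell_i$, for all $\mu$ and $i$, are algebraically independent, then the probe is universal for all systems of type less than $\nu$. For $m=1$ the converse holds.
\end{theorem}
\begin{proof}
\textit{(Sufficiency)} Choose local linear coordinates on the torus with $\alpha\cdot\partial=\partial_1$. Let $Y_j(x,v_0,\dots,v_j)$ express $y^{(j)}$ through the state and the input derivatives. It has type less than $\nu$ by Lemma~\ref{lem:type}. Apply Lemma~\ref{lem:manifold} to a bounded trajectory with zero output. All the functions $Y_j(x,\ell,\dots,\partial_1^j\ell)$ then vanish on $\cM$.

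Through any point at which the projection is a submersion, lift a hypersurface $\omega_1=\text{const}$ to $\cM$ and let it flow. This gives a local analytic map $x(\omega)$ with
\[
\partial_1x=f(x,\ell),\qquad h(x,\ell)=0.
\]
Suppose that a component of some $Y_j(x(\omega),v)$ is not identically zero. Replace its scalar input variables by the derivatives of $\ell$ one at a time, in increasing order of differentiation. At some step, say that of $\partial_1^N\ell_i$, it becomes identically zero. Freeze the later variables at values for which it was nonzero before this step. Differentiating in the current variable as for \eqref{eq:sep}, we obtain an identity
\[
\psi(x,\dots,\partial_1^N\ell_i)\equiv0.
\]
Here $\psi$ has type less than $\nu$, and its derivative in the last argument is not identically zero along these functions. The omitted arguments are lower derivatives of $\ell_i$ and derivatives of order at most $N$ of the other inputs.

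Differentiate this identity and $\partial_1x=f(x,\ell)$. By induction on the order, treating $x$ before $\ell_i$ at each order, all derivatives of $x$ and $\ell_i$ of order at most $r$ lie in the field generated by the following functions, with $|\mu|\le r$:
\begin{enumerate}
\item[(a)] the derivatives $\partial^\mu$ of the other $m-1$ inputs;
\item[(b)] the $\partial^\mu x$ with $\mu_1=0$, and the $\partial^\mu\ell_i$ with $\mu_1\le N$;
\item[(c)] the derivatives of $f$ and $\psi$ of order at most $r$, evaluated along the solution.
\end{enumerate}
Groups (b) and (c) have transcendence degree $O(r^{\nu-1})$. Thus $mD_r\le(m-1)D_r+O(r^{\nu-1})$, which is false for large $r$.

Hence every $Y_j(x,\cdot)$ vanishes on a nonempty open subset of $\cM$. It therefore vanishes on all of $\cM$, which contains a point of the trajectory. From that state every polynomial input gives zero output. By uniform approximation on compact intervals, so does every continuous input.

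\textit{(Necessity)} Let $m=1$ and suppose that the derivatives of $\ell$ are algebraically dependent. Rank them by order and then lexicographically. Let $\partial^{\mu^*}\ell$ be the first that is algebraic over its predecessors. Differentiating its minimal polynomial shows that each $\partial^{\mu^*+\mu}\ell$, $\mu\ne0$, is a rational function of its own predecessors. Only $O(r^{\nu-1})$ multi-indices of order at most $r$ are not of the form $\mu^*+\mu$, so $\ell$ has type less than $\nu$.

Take $\nu$ harmonic oscillators with frequencies $\alpha_i$ and states $x_i\in\RR^2\setminus\{0\}$, and the output $y=u-\ell(\arg x_1,\dots,\arg x_\nu)$. Local branches of $\arg$ have rational derivatives, so this system has type less than $\nu$. It has a bounded trajectory with zero output, and no silent state.
\end{proof}

\end{document}
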